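# A Short NP-Hardness Proof for Consecutive-Block Channel Allocation in SC-FDMA

Claude

*Autonomous unpublished manuscript*

***Abstract*—In localized single-carrier frequency-division multiple access (SC-FDMA), every user transmits on one block of consecutive channels. Lei, Yuan, Ho, and Sun proved that meeting given user demands with minimum total power, or with the minimum number of channels, is NP-hard. We give a short and explicit proof of their theorem. A 3-satisfiability instance is written as a word whose letters are the users and whose positions are the channels. The demands can be met exactly when the instance is satisfiable, so one argument settles both problems without evaluating either objective. The proof uses uniform demand and binary channel gains, and applies to the logarithmic rate function, among others. A padding step shows that neither problem has a polynomial-time constant-factor approximation unless P = NP, even if a feasible allocation is supplied.**

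**Keywords:** channel allocation, computational complexity, NP-hardness, single carrier frequency division multiple access

## I. INTRODUCTION

Single-carrier frequency-division multiple access (SC-FDMA) is the uplink access scheme of Long Term Evolution (LTE). Its localized form requires the channels of a user to be adjacent in the spectrum. This requirement has motivated many sub-optimal allocation algorithms, and their usual justification is that exact optimization is NP-hard.

For utility maximization, hardness was derived from Hamiltonian path in [2], and the construction was adapted to queue-based scheduling in [3]. An inapproximability result for non-additive utilities is given in [4]. For power minimization with freely distributed power, hardness under consecutive blocks of prescribed size is proved in [5], by a sequence of lemmas on optimal rate splitting.

The work closest to ours is that of Lei, Yuan, Ho, and Sun [1]. Their Theorem 2 states that two problems, **Min-Power** and **Min-Channel**, are NP-hard. The proof is a reduction from 3-satisfiability (3-SAT) with literal, dummy, and surplus channels. It prescribes the power cost of each admissible block, leaves the choice of gains realizing these costs to the reader, and ends with a separate threshold calculation for each objective.

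In this paper, we prove the same theorem by showing that the constraints common to the two problems are already hard to satisfy. The contributions are as follows.

- We give an explicit reduction with uniform demand and binary gains. Its correctness rests on one property: a block is feasible for a user if and only if it contains two channels marked with that user's name. No cost calibration, surplus channels, or threshold calculations are needed.
- We deduce that, unless P = NP, neither problem can be approximated within a constant factor in polynomial time, even when a feasible allocation is given.

Two ingredients come from earlier work. The first is the use of one user per variable and one per clause, with the variable user blocking one of two channel ranges. This is the pattern of [1], and it is familiar from interval selection in scheduling (see [6] for early hardness results in that area). The second is the formulation in terms of words. Feasibility of our instances is the Disjoint Factors problem of Bodlaender, Thomassé, and Yeo [7], who proved it NP-complete. The device of forcing a binary choice by three copies of a letter should be credited to them. As we recall it, their reduction also uses three letters and a separate gadget per clause, whereas one letter suffices here. Our contribution is to recognize this structure in SC-FDMA and to give the resulting direct proof. The only external result we use is the NP-completeness of 3-SAT [8].

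## II. SYSTEM MODEL AND PROBLEM DEFINITIONS

We follow the model of [1]. There are $M$ users and channels $1,\dots,N$. A *block* is a nonempty set of consecutive channels. A user applies the same power $p\ge 0$ to all channels of its block $b$, subject to the peak limit $p\le P^s$ and the total limit $|b|p\le P^u$. User $i$ has demand $d_i$, and obtains rate $f(i,j,p)$ on channel $j$.

Block $b$ is *feasible* for user $i$ if some $p$ within the two limits satisfies
$$\sum_{j\in b} f(i,j,p)\ge d_i .$$
In that case, $p_{ib}$ denotes the least total power $|b|p$ that does so. A *feasible allocation* gives every user $i$ a feasible block $b_i$, such that the blocks are pairwise disjoint.

**[Min-Power]** Return a feasible allocation with the smallest value of $\sum_i p_{ib_i}$, or report that no feasible allocation exists. □

**[Min-Channel]** Return a feasible allocation with the smallest value of $\sum_i |b_i|$, or report that no feasible allocation exists. □

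The function $f$ is unrestricted in [1], so hardness for any one choice of $f$ proves the theorem there. Throughout the paper we take
$$f(i,j,p)=r(g_{ij}\,p),$$
where $g_{ij}\ge 0$ is the channel gain and $r$ is any fixed continuous, nondecreasing function with $r(0)=0$ and $r(1)=1$. The logarithmic rate $r(z)=\log_2(1+z)$ and the linear rate $r(z)=z$ are both covered.

## III. PROBLEM COMPLEXITY

**Theorem 1.** *Min-Power and Min-Channel are NP-hard. In fact, it is NP-hard to decide whether a feasible allocation exists, even if the demand is uniform, all gains are 0 or 1, and every channel has nonzero gain for just one user.*

*Proof:* Take a 3-SAT instance with variables $x_1,\dots,x_m$ and clauses $c_1,\dots,c_n$, each having three distinct literals. Denote by $\hat x_i$ the negation of $x_i$. For a literal $\ell$, let $S(\ell)$ be the possibly empty string obtained by writing $cc$ for every clause $c$ that contains $\ell$. Form the word
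$$W \;=\; x_1\,S(x_1)\,x_1\,S(\hat x_1)\,x_1\;\;\cdots\;\;x_m\,S(x_m)\,x_m\,S(\hat x_m)\,x_m .$$

The users are the $m+n$ letters, and the channels are the $N=3m+6n$ positions of $W$. A user has gain 1 at the positions carrying its own letter, and gain 0 elsewhere. All demands are 2, and the limits are $P^s=1$ and $P^u=N$. The construction takes polynomial time.

On a block containing $k$ copies of its letter, a user obtains rate $k\,r(p)$. The largest permitted power is $p=1$ on every block, and it gives rate $k$. Hence:

$$\text{A block is feasible for a user if and only if it contains at least two copies of the user's letter.}\tag{1}$$

Suppose that a truth assignment satisfies all clauses. Give user $x_i$ the block $x_i\,S(\ell)\,x_i$, where $\ell$ is the false one of the literals $x_i$ and $\hat x_i$. Give user $c$ the pair $cc$ in $S(\ell')$, where $\ell'$ is a true literal of $c$. These blocks are feasible by (1). They are disjoint, because the variable users lie in separate parts of $W$ and avoid the strings of true literals, where the clause users occupy distinct pairs.

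Conversely, suppose that a feasible allocation exists. By (1), the block of user $x_i$ contains two of the three copies of $x_i$. Being consecutive, it covers all of $S(x_i)$ or all of $S(\hat x_i)$. Choose one literal whose string is covered in this way, and make it false. Doing so for every $i$ defines a truth assignment. The block of user $c$ contains a copy of $c$, and this copy lies in $S(\ell)$ for some literal $\ell$ of $c$. The strings of false literals are fully occupied by variable users, so $\ell$ is true. Thus all clauses are satisfied.

A feasible allocation therefore exists if and only if the 3-SAT instance is satisfiable. Solving either **Min-Power** or **Min-Channel** decides whether one exists, and the theorem follows. ■

**Example 1.** For $c_1=(x_1\vee x_2\vee x_3)$ and $c_2=(\hat x_1\vee x_2\vee\hat x_3)$, the word is shown below. The brackets mark the allocation obtained by setting $x_1$ true and $x_2,x_3$ false.
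$$x_1\,[c_1c_1]\,[x_1\,c_2c_2\,x_1]\quad[x_2\,c_1c_1\,c_2c_2\,x_2]\,x_2\quad[x_3\,c_1c_1\,x_3]\,[c_2c_2]\,x_3$$

## IV. FURTHER COMPLEXITY RESULTS

The proof of the theorem of [1] is complete at this point. This section gives some further consequences of the construction.

### A. Variants of the Model

*Recognition versions.* Suppose that the input lists the feasible blocks and their rational costs. An allocation is then a certificate that can be checked in polynomial time, so asking for a feasible allocation of cost at most a given bound is in NP. With the linear rate function, our instances can be listed in this form in polynomial time, since $p_{ib}=2|b|/k$ for a block with $k\ge2$ copies of letter $i$. Every feasible allocation costs at most $N$ under both objectives. Taking $N$ as the bound shows that both recognition versions are NP-complete.

*Positive gains.* For the logarithmic rate function, the zero gains in the proof of Theorem 1 can be replaced by $1/(2N)$. The affected channels add at most
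$$N\log_2\Big(1+\frac1{2N}\Big)\le\frac{1}{2\ln 2}<1$$
to the rate of any block. Hence (1) remains true, and NP-hardness holds with strictly positive gains.

*Utility maximization.* The third problem of [1], **Max-Utility**, asks for disjoint and possibly empty blocks maximizing the sum of given utilities $u_{ib}$. Set $u_{ib}=\min\{k,2\}$, where $k$ is the number of copies of letter $i$ in $b$. This is the rate counted up to the demand. By (1), total utility $2M$ is attainable exactly when a feasible allocation exists, so **Max-Utility** is NP-hard as well. This argument does not cover the special case of additive utilities, for which we refer to [2].

### B. Instances Known to Be Feasible

The instances constructed in [1] always have a feasible allocation. The next result shows that our reduction can be given this property too, with an arbitrarily large gap in cost.

**Corollary 2.** *For every fixed integer $\rho\ge1$, it is NP-hard to approximate Min-Power or Min-Channel within factor $\rho$. This holds even with uniform demand, binary gains, and a feasible allocation supplied in the input.*

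*Proof:* Fix a positive integer $q$ with $r(1/q)<1/4$. One exists by continuity, and $q=6$ works for the logarithmic rate. Let $L=q\rho|W|$, and let $\#$ be a symbol that names no user. For each clause $c$, append $\#^L\,c\,\#^L\,c$ to $W$. Define the gains, demands, and limits as before, with $N$ now the length of the extended word. Property (1) still holds. Giving $x_i\,S(x_i)\,x_i$ to each user $x_i$ and the appended block $c\,\#^L c$ to each user $c$ is a feasible allocation.

If the 3-SAT instance is satisfiable, the allocation from Theorem 1 costs at most $|W|$ under both objectives.

If it is not satisfiable, then in every feasible allocation some user's block $b$ contains an appended copy of that user's letter. Otherwise, intersecting all blocks with $W$ would give a feasible allocation for $W$. The last copy of the letter in $b$ is thus an appended one, and by (1) it has an earlier copy in $b$. Hence $b$ covers a run $\#^L$, and $|b|>L$. No user's letter occurs more than eight times in the extended word, so meeting the demand requires $8r(p)\ge2$, which gives $p>1/q$. Both costs therefore exceed $L/q=\rho|W|$.

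A $\rho$-approximation would distinguish the two cases, and the result follows. ■

## V. CONCLUDING REMARKS

We have proved the NP-hardness of **Min-Power** and **Min-Channel** by one explicit reduction, in which block feasibility amounts to counting two copies of a letter. The proof also locates the source of the difficulty. In the instances of Theorem 1, no two users can benefit from the same channel. If channels could be assigned freely, all demands would be met by giving each user the channels that carry its letter. The hardness of deciding feasibility in these instances thus comes from the consecutive-block requirement alone.
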